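\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\U}{\mathcal{U}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{Equilibria of the Networked Common Goods Game:\\
A Short Proof for Strictly Concave Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Tan's \emph{networked common goods game}, agents divide their budgets
among adjacent goods in a finite bipartite graph. We give short,
self-contained proofs of the main results on this game. Utilities are
increasing and concave, and need not be differentiable.
\begin{itemize}
\item For strictly concave utilities, the amount of resource on each good is
the same in all pure equilibria and does not depend on the utilities. After
an elementary observation about best responses, the proof is one chain of
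three inequalities and a count.
\item If the graph is also a tree, the equilibrium itself is unique. One
counting identity replaces the original induction and its supporting lemma.
\item A pure equilibrium exists, and for unit budgets the convergence bound
for Tan's discretized dynamics holds. No fixed point theorem or duality is
needed.
\end{itemize}
The ingredients come from load balancing and congestion games. The
contribution is the shorter route through them.
\end{abstract}

\section{Introduction}

Several researchers divide their working hours among overlapping projects.
Everyone on a project gains from all the hours put into it, but each further
hour is worth less than the one before. Two researchers may disagree widely
about how fast that worth falls.

Does the disagreement affect how much work each project receives? Can the
same group settle into two different outcomes? Tan \cite{Tan} showed that
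the answer to both questions is no, as far as project totals are concerned,
and that on a tree even the individual schedules are determined. This paper
proves these facts in a few lines.

\medskip
\noindent{\bf The Model.}
The \emph{networked common goods game} (NCGG) has a finite bipartite graph
$G=(P,A,E)$ with goods $p_1,\dots,p_n$ and agents $a_1,\dots,a_m$. Good $p_i$
has a \emph{ground level} $\alpha_i\ge0$. Agent $a_j$ has a nonempty set
$\N(a_j)$ of adjacent goods and a budget $b_j>0$ (in \cite{Tan}, $b_j=1$).
She chooses contributions $x_{ij}\ge0$ that vanish outside $\N(a_j)$ and sum
to $b_j$. She \emph{funds} $p_i$ if $x_{ij}>0$. The \emph{level} of $p_i$ in
the profile $x$ is
\[
\omega_i=\alpha_i+\sum_j x_{ij},
\]
and levels in a second profile $x'$ are written $\omega'_i$. The payoff of
$a_j$ is $\sum_{p_i\in\N(a_j)}\U_j(\omega_i)$, where
$\U_j:[0,\infty)\to\mathbb{R}$ is increasing and concave with $\U_j(0)=0$.
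Allowing agents to underspend would change nothing, since underspending is
strictly dominated. \emph{Equilibrium} always means pure strategy Nash
equilibrium.

\medskip
\noindent{\bf Our Results.}
We take the main theorem of \cite{Tan} to be its description of the
equilibria, stated there as Theorems 4--6. We prove all three parts.
\begin{itemize}
\item An equilibrium exists (Theorem~\ref{thm:exist}).
\item \emph{Weak uniqueness.} Fix the graph, ground levels and budgets. All
equilibria, under all choices of strictly concave utilities, have the same
levels (Theorem~\ref{thm:weak}).
\item \emph{Strong uniqueness.} If the graph is a tree, all these equilibria
are the same profile (Theorem~\ref{thm:strong}).
\end{itemize}
The two uniqueness theorems depend only on Lemma~\ref{lem:nec}.
Section~\ref{sec:dyn} also shortens the convergence proof for unit budgets
\cite[Theorem 8]{Tan}. No cited result is used in any proof.

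Assuming strict concavity does not weaken Tan's theorem. The word ``convex''
in Theorems 5 and 6 of \cite{Tan} is a misprint for ``concave'', and
strictness is implicit there, since the appendix inverts $\U'$. It is also
necessary. If $\U$ is affine on $[s,s+b]$, then a lone agent with budget $b$
and two goods of ground level $s$ is indifferent among all her strategies.

\medskip
\noindent{\bf Related Work.}
Tan derives existence from the Karush--Kuhn--Tucker conditions and Brouwer's
theorem. Weak uniqueness is proved by repeatedly enlarging a set of goods
whose levels drop by at least a given amount. The tree theorem takes a
monotonicity lemma, a separate claim about constant levels, and an induction
with nested cases. We keep Tan's local comparison of levels and the function
$\sum_i\sqrt{\omega_i}$, and need none of the steps just listed.

The equilibrium condition appeared earlier in load balancing. Hajek
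\cite{Hajek} showed that the balanced assignments are exactly the minimizers
of a strictly convex function of the loads, so they exist and share one load
vector. Our existence proof follows that idea. The shortest form we know of
the convexity argument for uniqueness is the one used for traffic equilibria
\cite{Smith}: derive a variational inequality for each equilibrium and add
the two, obtaining $\sum_i(\omega_i-\omega'_i)^2\le0$. Our uniqueness proof
skips this passage from local balance to global optimality, and uses no
auxiliary objective or weighted sum.

Direct comparisons of two balanced assignments are closer to our proof. When
every agent has two goods, Christiansen, van der Hoog and Rotenberg
\cite[Lemma 17]{CHR} cancel the cycles of a difference graph and follow a
path to a sink. In the same setting Anantharam and Salez
\cite[proof of Proposition 6.2]{AS} sum over the set where one load exceeds
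the other, symmetrize over the ends of each edge, and compare signs.
Delgosha and Anantharam \cite[Proposition 2]{DA} prove uniqueness of loads
with arbitrary neighborhoods and ground levels. Splitting the resources
according to which equilibrium loads them more is also established practice
in congestion games \cite{ORS,Milchtaich,BM}.

We use that same set and observe that an agent who gives it anything in one
equilibrium gives it everything in the other. This makes paths, cancellation
and symmetrization unnecessary. It streamlines a known argument and is not a
new method: against the shortest comparison proofs in that literature, any
saving in this one step is small. The large saving is in the tree theorem.
We reduce it to the classical fact that a transportation plan supported on a
tree is determined by its marginals \cite{Dantzig}, whose one-line proof we
include.

\section{The Common Goods Problem}

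We begin with one agent, holding the other contributions fixed. Call $a_j$
\emph{balanced} in $x$ if she funds only her lowest goods:
\[
x_{ij}>0\quad\Longrightarrow\quad
\omega_i\le\omega_k\ \text{ for all }p_k\in\N(a_j).
\]
This is the familiar water-filling condition, and it does not mention
$\U_j$.

\begin{lemma}\label{lem:nec}
If $\U_j$ is strictly concave and $a_j$ plays a best response, then she is
balanced.
\end{lemma}
\begin{proof}
Otherwise she funds some $p_i$ and has a good $p_k$ with
$\omega_k<\omega_i$. Let her move $\delta$ from $p_i$ to $p_k$, where
$0<\delta<\min\{x_{ij},\omega_i-\omega_k\}$. By strict concavity the gain
$\U_j(\omega_k+\delta)-\U_j(\omega_k)$ exceeds the loss
$\U_j(\omega_i)-\U_j(\omega_i-\delta)$.
\end{proof}

The converse is not needed for uniqueness, but we use it for existence and
for the dynamics.

\begin{lemma}\label{lem:suf}
If $\U_j$ is concave and $a_j$ is balanced, then she plays a best response.
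\end{lemma}
\begin{proof}
The goods she funds share a level $\lambda>0$. Let $c$ be the slope of a
supporting line of $\U_j$ at $\lambda$. The concave function
$g(t)=\U_j(t)-ct$ is maximal at $\lambda$, hence nonincreasing on
$[\lambda,\infty)$. Let her deviate, producing levels $\omega'$. A good she
funded has $\omega_i=\lambda$, and each of her other goods has
$\lambda\le\omega_i\le\omega'_i$. In both cases
$g(\omega'_i)\le g(\omega_i)$. Sum over $\N(a_j)$. The linear terms cancel
because her total spending is unchanged, so her payoff has not increased.
\end{proof}

\section{Pure Strategy Nash Equilibrium}

We now let all agents choose, and treat existence before uniqueness.

\subsection{The Existence of Equilibrium}

\begin{theorem}\label{thm:exist}
Every NCGG instance with concave utilities has an equilibrium.
\end{theorem}
\begin{proof}
Choose $x$ to maximize the continuous function $\sum_i\sqrt{\omega_i}$ on
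the compact set of profiles. In $x$ every agent plays a best response for
the utility $\sqrt{t}$, so she is balanced by Lemma~\ref{lem:nec}. By
Lemma~\ref{lem:suf} she also plays a best response for her own utility.
\end{proof}

\subsection{The Uniqueness of Equilibrium}

Individual contributions need not be unique. If two agents with unit budgets
share two goods of ground level zero, every profile with
$\omega_1=\omega_2=1$ is an equilibrium \cite{Tan}. On a general graph we
can therefore ask only that the levels be unique.

\begin{theorem}\label{thm:weak}
Let $x$ and $x'$ be equilibria of two NCGG instances with the same graph,
ground levels and budgets. Suppose all utilities are strictly concave; they
may differ between agents and between the instances. Then $\omega=\omega'$.
\end{theorem}
\begin{proof}
Let $S=\{p_i:\omega'_i<\omega_i\}$. If an agent funds $p_i\in S$ in $x$ and
funds $p_k$ in $x'$, then Lemma~\ref{lem:nec}, applied in $x'$ and in $x$,
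gives
\[
\omega'_k\le\omega'_i<\omega_i\le\omega_k,
\]
so $p_k\in S$. Thus every agent who gives anything to $S$ in $x$ gives her
whole budget to $S$ in $x'$. The total level of $S$ is therefore at least as
large in $x'$ as in $x$, which by the definition of $S$ forces
$S=\emptyset$. Hence $\omega\le\omega'$, and by symmetry $\omega=\omega'$.
\end{proof}

On a tree, the levels determine the contributions.

\begin{theorem}\label{thm:strong}
Under the hypotheses of Theorem~\ref{thm:weak}, if $G$ is a tree then
$x=x'$.
\end{theorem}
\begin{proof}
Delete an edge $(p_i,a_j)$ and let $C$ be the component containing $p_i$.
The goods in $C$ receive the budgets of the agents in $C$, the contribution
$x_{ij}$, and nothing else. So
\[
x_{ij}=\sum_{p_k\in C}(\omega_k-\alpha_k)-\sum_{a_l\in C}b_l,
\]
and by Theorem~\ref{thm:weak} the right side is the same for $x'$.
\end{proof}

This completes the proof of the main theorem. The same arguments give two
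further facts for strictly concave utilities. First, in any graph the
equilibrium contribution along a bridge is unique. Second, the proof of
$\omega\le\omega'$ still applies if the second instance has larger ground
levels or budgets. So adding resource never lowers an equilibrium level,
which extends \cite[Lemma 1]{Tan} from one good of a tree to all goods of
any graph.

\section{Nash Dynamics}\label{sec:dyn}

We now take unit budgets and consider Tan's discretized dynamics. Fix a
positive integer $K$ and start from contributions that are multiples of
$1/(2K)$. In a \emph{move}, an agent shifts $1/(2K)$ from a good $p_i$ she
funds to one of her goods $p_k$ with $\omega_i-\omega_k\ge1/K$. Moves are
made in any order until none is available.

We count moves with the sum of pairwise level differences, a potential also
used in load balancing \cite{DFGN}. It is an affine function of Tan's
rank-weighted potential, but in this form there is no sorted order to track.
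The condition on $K$ below is that of \cite[Lemma 3]{Tan}, namely
$K\ge1/\U_j^{-1}(\epsilon/n)$; the reciprocal is missing from the statement
of \cite[Theorem 8]{Tan}.

\begin{theorem}
Suppose budgets equal one and the utilities are increasing and concave, with
$\U_j(0)=0$ and $\U_j(1/K)\le\epsilon/n$ for all $j$. Then the dynamics stop
within $2Km(n-1)$ moves, at a profile where no agent can gain more than
$\epsilon$ by any deviation in the original game.
\end{theorem}
\begin{proof}
Let $\Phi(\omega)=\sum_{i<k}|\omega_i-\omega_k|$. A move from $p_i$ to $p_k$
lowers $|\omega_i-\omega_k|$ by $1/K$. For any third good $p_l$ it does not
raise $|\omega_i-\omega_l|+|\omega_k-\omega_l|$, because
$t\mapsto|t-\omega_l|$ is convex. So each move lowers $\Phi$ by at least
$1/K$. Each good occurs in $n-1$ terms and the contributions total $m$, so
every profile has $|\Phi(\omega)-\Phi(\alpha)|\le m(n-1)$. The bound on the
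number of moves follows.

In the final profile, fix $a_j$ and let $\lambda$ be the lowest level in
$\N(a_j)$. Every good she funds lies below $\lambda+1/K$. Increase the
ground levels so that all her goods below $\lambda+1/K$ rise to exactly that
level. By concavity her payoff grows by at most $n\,\U_j(1/K)\le\epsilon$.
She is now balanced, so by Lemma~\ref{lem:suf} no deviation beats this new
payoff. With the original ground levels, each deviation pays no more than it
does now.
\end{proof}

\end{document}
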